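# Detecting Community Hierarchies at the Sharp Threshold in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Liang showed that all $(\alpha,\beta,\nu)$-stable communities of a network can be detected with error $\nu$ in time $O(n^{\omega+1})$ when $\beta\ge 5/6$. We determine the exact range of $\beta$ in which this error is achievable. The threshold lies just below $\nu/(6(\alpha+\nu))\le 1/6$. Above it, we detect all the communities deterministically in time $O(n^\omega\log n)$, or with high probability in time $O(\beta^{-1}n\log^4 n)$ given random access to the neighbor rankings. At or below it, the best possible error is of order $\min\{1,\nu/\beta\}$, and we attain this order in polynomial time.

**Keywords:** community detection, hierarchical structure, sharp threshold, sublinear algorithms.

## 1 Introduction

Communities in networks are often nested: small, tightly knit groups combine into larger and looser ones. A detection algorithm should therefore return a hierarchy, with a node close to each community. For any model of such communities, one wants to know when this hierarchy exists and how quickly it can be found.

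Balcan and Liang [4] gave a model based on nearest neighbors. A community is made of compact blobs, each with more than $6(\alpha+\nu)n$ points. A $\beta$ fraction of each blob interacts with the whole community, and outside points interact little with it. Each neighbor list may have $\alpha n$ exceptions, and $\nu n$ bad points may behave arbitrarily. For $\beta\ge5/6$, their algorithm finds every such community up to $\nu n$ points in time $O(n^{\omega+1})$, where $O(n^\omega)$ is the cost of matrix multiplication. We know of no better guarantee for this model.

The model grew out of work on clustering with bad points [2,3]. Its closest relative is the weak good neighborhood property of Balcan, Liang and Gupta [5], which is handled for $\beta\ge7/8$ in the same time. That property concerns a partition of all the points and has no separate condition on outside points, so the two hypotheses are incomparable. The same paper gives a version that runs on a sample at the price of additional error. Hierarchies can also be recovered from nearly linearly many similarities when these are noiseless [6] or corrupted at random [7]. The noise considered here is adversarial.

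In this paper we settle the dependence on $\beta$ and reduce the running time to nearly linear in the number of points. Let
$$\beta^*=\frac{\lfloor \nu n\rfloor}{\lfloor 6(\alpha+\nu)n\rfloor+1}<\frac16 .$$

- For every $\beta>\beta^*$ we obtain the conclusion of [4] in deterministic time $O(n^\omega\log n)$, or in randomized time $O(\beta^{-1}n\log^4n)$. For constant $\beta$ the latter is optimal up to logarithmic factors, since the output has $n$ leaves.
- For $0<\beta\le\beta^*$ that conclusion is false, because a suitable hierarchy need not exist. We achieve error $3\nu/\beta$ in this range, and show that the optimal order is $\min\{1,\nu/\beta\}$.
- The constant $6$ in the blob size can be lowered to $4$, with the corresponding change in $\beta^*$. No smaller constant works.

Raising a neighborhood threshold and comparing points by shared neighbors are ideas from [3,4], and the second goes back to [8]. Finding near-cliques from sampled centers and estimated overlaps is familiar from sparse-dense decompositions [1], and ordering points from a random pivot is used in [6]. Our main change is to replace the median test of [4] by a mutual vote that needs only $\lfloor\nu n\rfloor+1$ supporters on each side. We also show that a community with several blobs is larger than each of them by a constant factor, so that $O(\log n)$ phases suffice. Within a phase, votes are needed only along a few paths.

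Section 2 recalls the model. Section 3 presents and analyzes the algorithm, Section 4 treats the lower bounds and the range below the threshold, and Section 5 concludes.

## 2 Stable Community Model

Let $V$ be a set of $n$ points. Each point $x$ has a *list*, which orders $V$ from nearest to farthest. We write $N_t(x)$ for its first $t$ entries, and $N^B_t(x)$ for its first $t$ entries after a set $B$ has been deleted. Our algorithms allow arbitrary lists. If a point is not counted as its own neighbor, it is placed last in its own list.

We state the definitions of [4] with the minimum blob size as a parameter.

**Definition 1.** *A set $A\subseteq V\setminus B$ is an $\alpha$-compact blob relative to $B$ if*

- *$|N^B_{|A|}(p)\setminus A|\le\alpha n$ for every $p\in A$;*
- *$|N^B_{|A|}(q)\cap A|\le\alpha n$ for every $q\notin A\cup B$.*

**Definition 2.** *Let $0<\beta\le1$. A community $C\subseteq V$ is $(\alpha,\beta,\nu)$-stable with blob size $k$ if there are sets $B_0\subseteq B$ with $|B|\le\nu n$ such that, for $G=C\setminus B$ and $m=|G|$,*

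- *every $p\in G$ lies in an $\alpha$-compact blob $A_p\subseteq C$ relative to $B_0$, with $|A_p|\ge k$;*
- *for every $p\in G$, at least $\beta|A_p|$ points $x\in A_p$ satisfy $|N^B_m(x)\setminus G|\le\alpha n$;*
- *every $q\notin C\cup B$ satisfies $|N^B_m(q)\cap G|\le\alpha n$.*

The points of $B$ are called bad, and different communities may have different bad sets. The model of [4] is the case $k=k_0:=\lfloor6(\alpha+\nu)n\rfloor+1$. Its blobs can be read as compact either after deleting the bad points or in all of $V$. The choices $B_0=B$ and $B_0=\emptyset$ cover both readings.

A *hierarchy* is a family of subsets of $V$, called nodes, that contains $V$ and the singletons, and in which any two nodes are nested or disjoint. Two sets are *$\eta$-close* if their symmetric difference has at most $\eta n$ points. A nonempty community consisting only of bad points is $\nu$-close to a leaf, so we assume $G\ne\emptyset$.

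Throughout, we put
$$a=\lfloor\alpha n\rfloor,\qquad b=\lfloor\nu n\rfloor,\qquad s=a+b .$$
An algorithm cannot delete the bad points, so we next restate what we need in terms of the original lists.

**Definition 3.** *Let $G,B$ be disjoint sets with $|B|\le b$, and write $m=|G|$ and $F=V\setminus(G\cup B)$.*

- *$(G,B)$ is a pair if $|N_m(q)\cap G|\le a$ for every $q\in F$.*
- *A point $x\in V$ is a core point of the pair if $|N_m(x)\cap F|\le a$.*
- *The pair is a blob pair if $m\ge k$ and every point of $G$ is a core point.*

We always have $N_t(x)\setminus B\subseteq N_t^B(x)$. Hence in Definition 2, $(G,B)$ is a pair, each $(A_p,B_0)$ is a blob pair, and each $A_p$ contains at least $\beta|A_p|$ core points of $(G,B)$.

For any pair, any $t\le m$, any core points $x,y$ and any $q\in F$,
$$|N_t(x)\setminus G|\le s,\qquad |N_t(q)\setminus F|\le s, \tag{1}$$
$$|(G\cup B)\setminus N_t(x)|\le s+m-t, \tag{2}$$
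$$|N_t(x)\cap N_t(q)|\le 2s, \tag{3}$$
$$|N_t(x)\cap N_t(y)|\ge t-2s-(m-t). \tag{4}$$
Here (1) is immediate. For (2), note that $N_t(x)$ contains at least $t-a$ of the at most $m+b$ points of $G\cup B$. Inequality (3) follows from (1) because $G\cap F=\emptyset$. Inequality (4) follows from (1) for $x$ and (2) for $y$.

**Note 1.** As in [4], the lists are the input, and we do not count the cost of deriving them from a graph. Our randomized algorithm uses two unit-cost queries: the $i$-th entry of a list, and the position of a given point in a list. If only the lists are supplied, the positions can be tabulated in time $O(n^2)$, which is linear in the input size.

## 3 Hierarchical Detection Algorithm

In this section we fix an integer $k>4s$ and put $\varepsilon=1-4s/k$. The algorithm maintains disjoint *clusters*, and points in no cluster are *free*. It works in phases, each covering an interval of integer times $t,\dots,t'$.

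For a point $u$ and a nonempty set $W$, let $\operatorname{med}(u,W)$ be the least $j$ with $|N_j(u)\cap W|\ge|W|/2$. A phase uses three tests, of which we require only the following.

- **(T1)** A relation $x\sim y$, not necessarily symmetric. It holds if $|N_t(x)\cap N_t(y)|\ge t/2$, and fails if $|N_t(x)\cap N_t(y)|\le2s$.
- **(T2)** A subset $Z_x$ of a given set $Q_x$ of size at least $3t/4$. With $g_x(y)=|\{z\in Q_x:y\not\sim z\}|$, it contains every $y\in Q_x$ with $g_x(y)\le b$, and no $y$ with $g_x(y)>|Q_x|/3$.
- **(T3)** An integer $\mu(u,W)$. For every $j$, it satisfies $\mu(u,W)>j$ if $|N_j(u)\cap W|\le|W|/3$, and $\mu(u,W)\le j$ if $|N_j(u)\cap W|\ge2|W|/3$.

For clusters $U,W$, let $d(U,W)$ be the least $j$ such that more than $b$ points $u\in U$ have $\mu(u,W)\le j$ and more than $b$ points $w\in W$ have $\mu(w,U)\le j$. This is the time at which the two clusters pass the mutual vote.

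---

**Algorithm 1.** Detection by Mutual Votes

**Input:** the lists, and the parameters $a,b,k,\beta$.

Initially all points are free and $t=k$. While $t\le n$, perform the following phase.

**Step 1.** Set $t'=\min\{n,\ t+\lfloor(t-4s)/16\rfloor\}$. Let $R$ be the set of free points. Choose a set $X$ of *pivots*.

**Step 2.** For each $x\in X$ in turn, let $Q_x=\{y\in N_t(x)\cap R:x\sim y\}$. If $|Q_x|\ge3t/4$, compute $Z_x$. If moreover at least $3t/4$ points of $Z_x$ are still free, make all the free points of $Z_x$ a new cluster, at time $t$. All clusters present after this step are called the *pieces* of the phase.

**Step 3.** For each $x\in X$, sort the pieces $W$ with $\operatorname{med}(x,W)\le t'$ by increasing $\operatorname{med}(x,W)$. Join every two consecutive pieces $U,W$ by an edge of weight $d(U,W)$.

**Step 4.** For each free point $p$, choose a set of *probes* in $N_t(p)$. Among the pieces containing a probe, if there are any, take one piece $W$ minimizing $\mu(p,W)$. Add an edge $pW$ of that weight.

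**Step 5.** Process this phase's edges of weight at most $t'$ in increasing order of weight. An edge $UW$ merges the current clusters containing $U$ and $W$. An edge $pW$ adds $p$ to the current cluster containing $W$. The time of the operation is the larger of $t$ and the weight. Finally, set $t=t'+1$.

**Output:** the hierarchy consisting of $V$, the singletons, and all clusters ever formed.

---

In the *exact version*, $X=V$ and every point of $N_t(p)$ is a probe. We let $x\sim y$ exactly when $|N_t(x)\cap N_t(y)|\ge t/2$, and we take $Z_x=\{y\in Q_x:g_x(y)\le b\}$ and $\mu=\operatorname{med}$. These choices satisfy (T1)–(T3), since $t>4s$. This version does not use $\beta$.

In the *sampled version*, let $c$ be a large absolute constant and $L=\lceil c\varepsilon^{-2}\ln n\rceil$. All draws are uniform, independent, with replacement, and fresh in each phase.

- The pivots are $\lceil cn\ln n/(\beta t)\rceil$ draws from $V$. The probes of $p$ are $L$ draws from $N_t(p)$.
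- Each point $x$ draws $L$ points from $N_t(x)$. We let $x\sim y$ if at least a $1/2-\varepsilon/4$ fraction of them lie in $N_t(y)$.
- To compute $Z_x$, draw $L$ points $z$ from $Q_x$. Keep $y\in Q_x$ if at most a $1/3-\varepsilon/6$ fraction of them satisfy $y\not\sim z$.
- Each piece $W$ draws $L$ of its own points. Then $\mu(u,W)$ is the least $j$ such that $N_j(u)$ contains at least half of these draws.

Tests are evaluated only when needed. In both versions, every member of $U$ and $W$ votes in $d(U,W)$. This is why sampling costs no slack in the condition on $\beta$.

**Theorem 1.** *Let $k>4s$ and $\beta>b/k$. Algorithm 1 outputs a hierarchy in which every $(\alpha,\beta,\nu)$-stable community with blob size $k$ is $\nu$-close to a node.*

- *The exact version always does so, in time $O(n^\omega\log n)$.*
- *The sampled version does so with probability at least $1-1/n$, for all communities simultaneously, in time $O(\beta^{-1}\varepsilon^{-4}n\log^4n)$.*

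For $k=k_0$ we have $b/k=\beta^*$ and $\varepsilon>1/3$, which gives the bounds in the introduction.

Correctness will follow from Lemma 4, which handles single blobs, and Lemma 5, which handles communities with several blobs. Lemmas 6 and 7 give the probability and the running time. We begin by separating the two kinds of communities.

**Lemma 1.** *Let $C$ be as in Definition 2, with any $\beta>0$. If no $A_p$ contains $G$, then $(G,B)$ has at least $\beta m$ core points, and $|A_p|<2m/3$ for every $p\in G$.*

*Proof.* We first show that the blobs are nested or disjoint. Otherwise there are blobs $A,A'$ with $\ell=|A|\le|A'|$, and points $x\in A\cap A'$ and $y\in A\setminus A'$. By (4) for $(A,B_0)$, we have $|N_\ell(x)\cap N_\ell(y)|\ge\ell-2s>2s$. This contradicts (3) for $(A',B_0)$.

The maximal sets among the $A_p$ are therefore disjoint and cover $G$. A $\beta$ fraction of each consists of core points, which proves the first claim.

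Let $A$ be a maximal blob. By hypothesis there is another one, and it contains a core point $x$ of $(G,B)$. Put $\ell=\min\{|A|,m\}$. Since $x\notin A\cup B_0$, the set $N_\ell(x)$ has at most $a$ points in $A$. It also has at most $a$ points in $F$. Its remaining points lie in $(G\cup B)\setminus A$, which has size at most $m+b-|A|$. Thus
$$\ell+|A|\le m+2s .$$
As $|A|>4s$, this excludes $\ell=m$. So $2|A|\le m+2s<m+|A|/2$, which proves the second claim. □

We call a pair arising as in Lemma 1 *composite*. If instead some blob $A$ contains $G$, then $(A,B\setminus A)$ is a blob pair and $A\subseteq C\subseteq A\cup B$. So in either case,
$$G\subseteq C\subseteq G\cup B\quad\text{for some blob pair or composite pair }(G,B). \tag{5}$$
For both kinds $m\ge k$, so $m$ belongs to some phase.

Given a pair, call a cluster *inner* if it is contained in $G\cup B$, *outer* if it is contained in $F\cup B$, and *pure* in either case. Every cluster has at least $3k/4>3s$ points, so none is both inner and outer. Consequently, a pure cluster has the same type as every cluster it contains. "At time $j$" means after all operations whose time is at most $j$.

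There may be exponentially many pairs, and a bad set may contain all the sampled pivots of a community. We therefore analyze the sampling on a small family fixed in advance. For each triple $(p,p',m)$, with $p=p'$ allowed, and for each of the two kinds of pairs, fix one pair of that kind with $p,p'\in G$ and $|G|=m$, if one exists. These at most $2n^3$ pairs are the *representatives*.

A run is *successful* if, in every phase, (T1)–(T3) hold and each representative with $t\le m\le t'$ satisfies the following.

- **(S1)** Some pivot is a core point. For a blob pair, some pivot lies in $G$.
- **(S2)** Let $I$ be the union of the inner pieces. Every point $p$ that is free after Step 2 and has $|N_t(p)\cap I|\ge t/16$ has a probe in $I$.

The exact version is always successful. Lemmas 2–5 concern a successful run.

**Lemma 2.** *Fix a pair, an inner cluster $W$ and an outer cluster $U$. For every $q\in F$ and every core point $x$,*
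$$\mu(q,W)>m,\qquad \mu(x,W)\le m,\qquad \mu(x,U)>m .$$
*Each inequality holds for any $\mu$ satisfying (T3), in particular for $\operatorname{med}$. An inner piece and an outer piece have $d>m$. Two inner pieces that each contain more than $b$ core points have $d\le m$.*

*Proof.* By (1), $|N_m(q)\cap W|\le s$ and $|N_m(x)\cap U|\le s$. By (2), $|W\setminus N_m(x)|\le s$. Clusters have more than $3s$ points, so (T3) gives the three inequalities. An outer piece has at most $b$ points outside $F$, so it casts at most $b$ votes for an inner piece by time $m$. Finally, every core point votes for every inner piece by time $m$. □

The next lemma shows that the path built by a single good pivot is enough.

**Lemma 3.** *Fix a pair and a phase with $t\le m\le t'$. Suppose that every piece is pure, every inner piece contains more than $b$ core points, and some pivot $x$ is a core point. Then all inner pieces lie in one cluster at time $m$.*

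*Proof.* By Lemma 2, a piece $W$ has $\operatorname{med}(x,W)\le m$ exactly when it is inner. So the inner pieces form an initial segment of the order built for $x$ in Step 3. By Lemma 2 again, all edges along this segment have weight at most $m$. □

**Lemma 4.** *For every blob pair $(G,B)$, all clusters formed by time $m$ are pure, and $G$ lies in one cluster at time $m$.*

*Proof.* We prove purity by induction over the operations with time at most $m$.

- *A new cluster.* By (3) and (T1), $\sim$ fails in both directions between $G$ and $F$. Suppose $Z_x$ contains both $p\in G$ and $q\in F$. Then (T2) gives $|Q_x\cap F|\le g_x(p)\le|Q_x|/3$ and $|Q_x\cap G|\le g_x(q)\le|Q_x|/3$. Hence $|Q_x|\le3b<3t/4$, a contradiction. So the new cluster is pure.
- *An edge $UW$.* The two pieces have the same type by Lemma 2. So do the current clusters containing them.
- *An edge $pW$.* By Lemma 2, $W$ is outer if $p\in F$, and inner if $p\in G$, since points of $G$ are core points. Adding a point of $B$ never destroys purity.

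For the second claim, first let $(G,B)$ be a representative. Consider the phase with $t\le m\le t'$, and a pivot $x\in G$. For $y,z\in G$, inequality (4) gives
$$|N_t(y)\cap N_t(z)|\ge t-2s-\frac{t-4s}{16}\ge\frac t2 ,$$
so $y\sim z$. Also $Q_x\subseteq G\cup B$, because $x\not\sim q$ for $q\in F$. Hence $g_x(y)\le b$ for all $y\in Q_x\cap G$.

Let $P$ consist of the points of $N_t(x)\cap G$ that are free after Step 2. Then $P\subseteq Q_x$. If $|P|\ge3t/4$, then $Z_x$ was computed and contained $P$, so $P$ was put into a cluster, which is impossible. Thus $|P|<3t/4$.

By (1), $|N_t(x)\cap G|\ge t-s$. So more than $t/4-s>0$ points of $G$ lie in pieces, and these pieces are inner by purity. The union $I$ of the inner pieces therefore satisfies both $|I|>t/4-s$ and $|I|>3s$. Averaging the two bounds gives $|I|>t/8+s$.

Let $p\in G$ be free after Step 2. By (2), $N_t(p)$ misses at most $s+t/16$ points of $I$, so $|N_t(p)\cap I|>t/16$. By (S2), $p$ has a probe in an inner piece. Lemma 2 then shows that the edge chosen for $p$ has weight at most $m$ and leads to an inner piece.

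Each inner piece has more than $3s-b\ge b$ points of $G$, all of them core points. By Lemma 3, the inner pieces lie in one cluster at time $m$, and this cluster contains $G$.

Now let $(G,B)$ be any blob pair. Any $p,p'\in G$ belong to a representative blob pair with the same $m$. They are therefore in a common cluster at time $m$. □

For a composite pair and $p\in G$, apply Lemma 4 to $(A_p,B_0)$. It gives a cluster $U_p$, formed by time $|A_p|$, such that
$$A_p\subseteq U_p\subseteq A_p\cup B_0\subseteq G\cup B. \tag{6}$$
The same holds for a blob pair if we put $A_p=G$ and $B_0=B$.

**Lemma 5.** *For every composite pair $(G,B)$ and any $\beta>0$, all clusters formed by time $m$ are pure. If $\beta>b/k$, then $G$ lies in one cluster at time $m$.*

*Proof.* We again use induction over the operations. The clusters containing a given point form an increasing chain. So the first cluster to contain a point $p\in G$ is a subset of $U_p$, and is inner by (6). This covers every new cluster that meets $G$, and every edge $pW$ with $p\in G$.

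A new cluster that misses $G$ is outer. Edges $UW$, and edges $pW$ with $p\in F$, preserve purity by Lemma 2. Edges $pW$ with $p\in B$ preserve it trivially. This proves the first claim.

Suppose $\beta>b/k$. As in Lemma 4, it suffices to prove the second claim for representatives. In the phase with $t\le m\le t'$, Lemma 1 gives
$$|A_p|<\frac{2m}3\le\frac23\cdot\frac{17}{16}\,t<t .$$
So every $U_p$ was formed in an earlier phase, and the inner pieces cover $G$. Each inner piece contains some $p\in G$, and hence all of $A_p$. It therefore contains at least $\beta k>b$ core points. Lemma 3 and (S1) finish the proof. □

**Lemma 6.** *The sampled version is successful with probability at least $1-1/n$.*

*Proof.* Condition at each draw on the earlier history. By Hoeffding's inequality, a fraction estimated from $L$ draws has error at least $\varepsilon/6$ with probability at most $2\exp(-L\varepsilon^2/18)\le2n^{-c/18}$. A phase involves $O(n^3)$ such fractions: one for each $(x,y)$ in (T1) and in (T2), and one for each $(u,W,j)$ in (T3).

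Suppose all these errors are smaller than $\varepsilon/6$. Then the three requirements hold, for the following reasons.

- (T1) has to separate fractions at least $1/2$ from fractions at most $2s/t\le1/2-\varepsilon/2$.
- (T2) has to separate fractions above $1/3$ from fractions at most $b/|Q_x|\le4s/(3t)\le1/3-\varepsilon/3$.
- (T3) has to separate fractions at least $2/3$ from fractions at most $1/3$.

In each case the sampled test cuts at the midpoint of the gap.

For a representative in its phase, at least $\beta m\ge\beta t$ points are acceptable pivots. This is clear for blob pairs, and is Lemma 1 for composite pairs. So (S1) fails with probability at most $(1-\beta t/n)^{cn\ln n/(\beta t)}\le n^{-c}$.

The probes are drawn after the pieces are determined. So (S2) fails for a given representative and point with probability at most $(15/16)^L\le n^{-c/16}$.

There are at most $n$ phases, and each representative belongs to one of them. A union bound over $O(n^4)$ events completes the proof when $c$ is large enough. □

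**Lemma 7.** *The exact version runs in time $O(n^\omega\log n)$, and the sampled version in time $O(\beta^{-1}\varepsilon^{-4}n\log^4n)$.*

*Proof.* The quantity $t-4s$ starts at $1$ or more and grows by a factor of at least $17/16$ between consecutive phases. So there are $O(\log n)$ phases. In each phase we label the points by their pieces and store the pieces as arrays, in time $O(n)$. The output is kept as a tree with $O(n)$ nodes.

Consider a phase of the exact version. One matrix product gives all values $|N_t(x)\cap N_t(y)|$, and hence all sets $Q_x$. A second gives all values $g_x(y)=\sum_z\mathbf 1[z\in Q_x]\,\mathbf 1[y\not\sim z]$. One scan of each list, with a counter for each piece, gives all medians and the orders of Step 3. Linear-time selection then gives all values $d(U,W)$ in total time $O(n^2)$. The $O(n^2)$ edges are bucket sorted, and the $O(n)$ edges that change a cluster cost $O(n)$ each. So the phase costs $O(n^\omega)$.

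In the sampled version, one evaluation of $\sim$ or $\mu$ costs $O(L)$. Step 2 therefore costs $O(tL^2)$ per pivot, and Step 4 costs $O(L^2)$ per point.

In Step 3, a pivot $x$ finds its pieces in order by scanning $N_{t'}(x)$. Each of these pieces has at least half of its points in $N_{t'}(x)$, so their total size is at most $2t'=O(t)$. Computing $d(U,W)$ costs $O((|U|+|W|)L)$, and each piece lies on at most two edges of the path. So the whole path costs $O(tL)$.

Step 5 handles $O(|X|t+n)$ edges, at cost $O(\log n)$ each. Since $|X|t=O(\beta^{-1}n\log n)$, the phase costs $O(\beta^{-1}nL^2\log n)$. □

*Proof of Theorem 1.* Given a community $C$, take a pair as in (5). In a successful run, Lemma 4 or Lemma 5 gives a pure cluster $U\supseteq G$. Both $U$ and $C$ lie between $G$ and $G\cup B$, so they differ in at most $|B|\le\nu n$ points. Lemmas 6 and 7 give the remaining claims. □

## 4 Limits of Detection

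We now show that neither hypothesis of Theorem 1 can be relaxed. We then find the optimal order of the error when $\beta\le b/k$.

### 4.1 Lower Bounds

Both bounds exhibit two communities that overlap without being nested. They hold for every hierarchy, however it is computed.

**Theorem 2.**

*(a) Let $k>4s$, $n\ge5k$ and $0<\beta\le b/k$, and put $\ell=\min\{\lfloor b/\beta\rfloor,\lfloor n/5\rfloor\}$. There is an undirected weighted network with two $(\alpha,\beta,\nu)$-stable communities of blob size $k$ such that, in any hierarchy, one of them differs from every node in at least $\ell/2>\nu n$ points.*

*(b) Let $a\ge1$ and $n\ge10a$. There are lists with two $(\alpha,1,\nu)$-stable communities of blob size $4a$ such that, in any hierarchy, one of them differs from every node in at least $a$ points.*

*Proof.* In part (b) put $\ell=2a$. In both parts, split $V$ into blocks $A_1,A_2,A_3$ of size $\ell$ and a block $D$ of size at least $2\ell$. The communities are $C=A_1\cup A_2$ and $C'=A_2\cup A_3$.

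Let $U,U'$ be nodes of a hierarchy. The set $(U\triangle C)\cup(U'\triangle C')$ contains $A_2$ if $U\cap U'=\emptyset$, contains $A_1$ if $U\subseteq U'$, and contains $A_3$ if $U'\subseteq U$. So one of the two errors is at least $\ell/2$. It remains to make both communities stable.

(a) The hypotheses give $b\ge1$ and $\ell\ge k>4b$, so $\ell/2>2b>\nu n$. Choose $E_i\subseteq A_i$ of size $b$, and let the lists begin with the following blocks.

| Points | $E_1$ | $A_1\setminus E_1$ | $E_2$ | $A_2\setminus E_2$ | $E_3$ | $A_3\setminus E_3$ | $D$ |
|---|---|---|---|---|---|---|---|
| List begins | $A_1,A_2$ | $A_1,D$ | $A_2,A_1$ | $A_2,A_3$ | $A_3,A_2$ | $A_3,D$ | $D$ |

These lists are induced by the following symmetric weights:

- $5$ within each of the four blocks;
- $4$ between $D$ and $(A_1\setminus E_1)\cup(A_3\setminus E_3)$;
- $3$ between $E_2$ and $A_1$, and between $A_2\setminus E_2$ and $A_3$;
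- $2$ on the other edges between $A_2$ and $A_1\cup A_3$, and $1$ on all remaining edges.

For $C$, take $B=E_3$. The blocks $A_1,A_2$ are compact blobs with no exceptional neighbors, both relative to $\emptyset$ and relative to $B$. The sets $E_1,E_2$ have $b\ge\beta\ell$ points each, and these points list $C$ first. Every point outside $C\cup B$ lists all of $D$ before any point of $C$. Hence $C$ is stable. The same argument applies to $C'$, with bad set $E_1$ and with $E_3$ and $A_2\setminus E_2$ in place of $E_1$ and $E_2$.

(b) Points of $A_1$ and $A_3$ list their own block, then $a$ points of $A_2$, then $a$ points of $D$. Points of $A_2$ list their own block, then $a$ points of $A_1$, then $a$ points of $A_3$. Points of $D$ list $D$ first.

Among the first $4a$ entries, every member of $C$ has $a$ points outside $C$, and every other point has at most $a$ points inside $C$. So $C$ is an $\alpha$-compact blob, and is stable with $\beta=1$ and no bad points. The same holds for $C'$. □

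Part (a) shows that the condition $\beta>b/k$ is exact. Part (b) rules out error $\nu$ whenever $a>\nu n$. For $b=0$ its blobs have size exactly $4s$, and their size divided by $s$ tends to $4$ as $b/a\to0$. So the constant $4$ is optimal.

**Note 2.** These constructions count a point among its own neighbors. Moving each point to the end of its list changes every count by at most one. Under that convention, (a) still holds when $a\ge1$, and (b) holds with $a-1$ in place of $a$ when $a\ge2$.

### 4.2 Detection Below the Threshold

When $\beta\le b/k$, Algorithm 1 may fail to join the blobs of a community, but its clusters are still pure. We now let these clusters vote by a fraction of their members. Bad points can then mislead entire clusters, but only clusters of total size $O(b/\beta)$. What remains is a problem about cliques with a few arbitrary points, in the spirit of the $\nu$-strict separation property of [2].

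**Theorem 3.** *Let $k>4s$ and $0<\beta\le b/k$. A deterministic polynomial-time algorithm outputs a hierarchy in which every $(\alpha,\beta,\nu)$-stable community with blob size $k$ is $(3\nu/\beta)$-close to a node.*

*Proof.* Put $\theta=4\beta/5$ and $h=b/\theta$, and run the exact version of Algorithm 1. For $j=1,\dots,n$, define a graph $H_j$ on $V$, with loops allowed. Points $p,q$ are adjacent if there are clusters $U\ni p$ and $W\ni q$, possibly equal and both formed by time $j$, such that
$$|\{u\in U:\operatorname{med}(u,W)\le j\}|\ge\theta|U|\quad\text{and}\quad|\{w\in W:\operatorname{med}(w,U)\le j\}|\ge\theta|W| .$$
Clusters that were absorbed into others before time $j$ are allowed here.

We build a new hierarchy from disjoint *groups*, starting with none. For $j=1,\dots,n$, apply the following rules in $H_j$ until none applies.

- **(R1)** Let $\Gamma$ be the neighborhood of some point. If more than $2h$ ungrouped points each have more than $(|\Gamma|+h)/2$ neighbors in $\Gamma$, make these points a group.
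- **(R2)** An ungrouped point with more than $h$ neighbors in a group joins that group.
- **(R3)** If more than $h$ points of one group each have more than $h$ neighbors in another, merge the two groups.

Output $V$, the singletons, and all groups ever formed. The rules are applied $O(n)$ times in total, so the running time is polynomial.

Fix a community $C$ and a pair $(G,B)$ as in (5). Note that $\beta<1/4$, so $2h+b\le3b/\beta$. If $m\le2h$, a leaf in $C$ is close enough. Assume from now on that $m>2h$.

Let $B^+$ be the union of $B$ and all outer clusters $W$ with $|W\cap B|\ge\theta|W|$. It is disjoint from $G$. The maximal such clusters are pairwise disjoint, so $|B^+|\le|B|/\theta\le h$. Put $F^+=V\setminus(G\cup B^+)$. The graphs have two properties.

*For $j\le m$, no edge of $H_j$ joins $G$ to $F^+$.* Suppose $p\in G$ and $q\in F^+$ are adjacent through $U$ and $W$. By Lemmas 4 and 5 both clusters are pure, so $U$ is inner and $W$ is outer. By Lemma 2, every $w\in W$ with $\operatorname{med}(w,U)\le j$ lies in $B$. Thus $|W\cap B|\ge\theta|W|$, and $q\in B^+$, a contradiction.

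*In $H_m$, the set $G$ is a clique with all loops.* Use the inner clusters $U_p$ from (6), which are formed by time $m$. We have $|U_p|\le|A_p|+b\le\frac54|A_p|$. So $U_p$ contains at least $\beta|A_p|\ge\theta|U_p|$ core points. By Lemma 2, $U_p$ and $U_{p'}$ witness the adjacency of any $p,p'\in G$.

We claim that, through round $m$, no group meets both $G$ and $F^+$. In (R1), any two points of the new group have more than $h$ common neighbors, whereas a point of $G$ and a point of $F^+$ have common neighbors only in $B^+$. In (R2), the joining point has a neighbor in the group outside $B^+$. In (R3), some edge between the two groups has both ends outside $B^+$. The first property and induction now prove the claim.

At the end of round $m$, some group meets $G$. Otherwise, take the neighborhood $\Gamma$ of a point of $G$, which satisfies $G\subseteq\Gamma\subseteq G\cup B^+$. Every point of $G$ has at least
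$$m>\frac{m+2h}{2}\ge\frac{|\Gamma|+h}{2}$$
neighbors in $\Gamma$, so (R1) would apply.

Every group that meets $G$ lies in $G\cup B^+$ and has more than $2h$ points. It therefore has more than $h$ points of the clique $G$. Since neither (R2) nor (R3) applies, a single group $U$ contains $G$. Both $U$ and $C$ lie between $G$ and $G\cup B^+$, so they differ in at most $h\le3\nu n/\beta$ points. □

Theorems 2 and 3 show that, for $n\ge5k$ and $0<\beta\le b/k$, the optimal worst-case error is $\Theta(\min\{1,\nu/\beta\})$.

## 5 Conclusion

We have shown that all $(\alpha,\beta,\nu)$-stable communities are guaranteed to fit into one hierarchy with error $\nu$ exactly when $\beta>\beta^*$. For constant $\beta$, such a hierarchy can be found in time nearly linear in the number of points. Below the threshold we have determined the optimal error up to a constant factor.

Our results are theoretical, and the practical performance of the algorithm remains to be tested. It is also open whether the factor $1/\beta$ in the randomized running time is necessary, and whether a deterministic algorithm can run in time $O(n^2)$.
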